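# THE EXACT DIMENSION-FREE CONDITION FOR UNIFORM CONVERGENCE OF THE NADARAYA-WATSON ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Kernel regression, uniform consistency, necessary and sufficient conditions, high dimension, functional data, heavy tails. *AMS subject classifications:* Primary 62G08; secondary 62G20, 60E15.

## ABSTRACT

Consider the Nadaraya-Watson estimate based on $n$ independent identically distributed observations and a kernel $L(\|x\|)$. Here $L$ is bounded and decreases to zero, and $\|\cdot\|$ is an $\ell_p$ or $L_p$ norm, $1\le p<\infty$. Let $n\tau_n\to\infty$. We ask when the random error tends to zero in probability, uniformly over the points whose expected kernel weight is at least a constant multiple of $\tau_n$, and uniformly over all dimensions and design distributions. A necessary and sufficient condition is given in terms of an explicit modulus of $L$. It covers generalized Gaussian errors and errors with a bounded conditional moment of order $r>1$. For the kernel $(1-\|x\|^2)_+^\alpha$, with $q=\max(2,p)$, the condition in the first case is $n\tau_n^{q/\alpha}\to\infty$ if $\alpha<q$ and $n\tau_n/\log n\to\infty$ if $\alpha\ge q$. In the second case it is $n\tau_n^{\max(q/\alpha,\,r/(r-1))}\to\infty$.

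## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ takes values in a normed space $\mathcal X$. The estimate of $m(x)=E\{Y|X=x\}$ due to Nadaraya (1964) and Watson (1964) is, for a radial kernel,

$$m_n(x)=\sum_{i=1}^nY_iL(\|x-X_i\|/h_n)\big/g_n(x),\qquad g_n(x)=\sum_{i=1}^nL(\|x-X_i\|/h_n),\tag{1}$$

with $0/0=0$. Write $g(x)=Eg_n(x)/n$, so that $ng(x)$ is the expected amount of data used at $x$. How large must this amount be for (1) to converge uniformly?

Devroye (1978) studied the question for $\ell_p$ norms on $\mathbb R^d$ ($p$ an integer or $\infty$), without assuming densities, on sets where $g$ is at least of order $\tau_n=h_n^d$. For generalized Gaussian errors he showed that $n\tau_n/\log n\to\infty$ is enough when $L$ takes finitely many values, and that $n\tau_n^2/\log n\to\infty$ is enough for more general monotone $L$. A condition of the second type appears in Nadaraya (1970). Devroye's argument counts the subsets of the sample cut out by balls. The count grows with $d$, and under moment assumptions it enters the bandwidth condition itself.

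Vapnik-Chervonenkis methods have since given sharp results in fixed dimension; see Einmahl and Mason (2005) and, for relative deviations, Portier (2026). They do not apply when $d$ is much larger than $n$. For functional data, Ferraty, Laksaci, Tadj and Vieu (2010) use assumptions on the metric entropy of the set over which convergence is wanted.

We remove both dimension and entropy from the problem, and find the condition on $\tau_n$ that is then necessary and sufficient. It is obtained for every bounded monotone kernel vanishing at infinity, every real $p\ge1$, and both kinds of error. The shape of the kernel turns out to be decisive. For the Euclidean norm and Gaussian errors, the Epanechnikov kernel requires exactly $n\tau_n^2\to\infty$. Thus the square in the conditions of Nadaraya and Devroye, removable in fixed dimension, cannot be removed uniformly in the dimension. The biweight kernel requires only $n\tau_n/\log n\to\infty$ in $\ell_2$, but it requires $n\tau_n^2\to\infty$ in $\ell_4$. For the window kernel no condition is enough.

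The closest dimension-free results known to us come from learning theory. Srebro, Sridharan and Tewari (2010) prove relative deviation bounds for smooth nonnegative losses, with additional powers of $\log n$. Ivanov, Jung and Naszódi (2026) bound the size of sets shattered with a margin by balls of $L_p$. They linearize the $p$-th power of the distance and identify the margin exponent $\max(2,p)$, and we use both ideas. Our criterion needs an inequality that assumes no smoothness and loses no logarithm. This is Lemma 4. Its proof combines an entropy bound for adaptively selected sums, as in Russo and Zou (2016), with a decomposition of measures in the spirit of Eldan (2020).

## 2. MAIN RESULTS

Unless otherwise stated, $1\le p<\infty$, $q=\max(2,p)$, and $\mathcal X$ is a separable real space $L_p(\nu)$ with $\nu$ $\sigma$-finite. This includes $\ell_p^d$, that is, $\mathbb R^d$ with the $\ell_p$ norm. The closed ball with centre $y$ and radius $\rho$ is $S(y,\rho)$. The following is assumed throughout.

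**CONDITION 1.** *(i) $L$ is nonincreasing on $[0,\infty)$, $L(0)=1$, $L(u^*)>0$ for some $u^*>0$, and $L(u)\to0$ as $u\to\infty$.*

*(ii) $0<\tau_n\le1$ and $n\tau_n\to\infty$.*

Neither continuity nor integrability of $L$ is required. Put $\xi=Y-m(X)$. As in Devroye (1978), the observations are called

*uniformly generalized Gaussian* if, for given $\sigma>0$ and $c_0\ge0$,
$$\log E\{e^{\lambda\xi}|X\}\le\frac{\sigma^2\lambda^2}{2(1-|\lambda|c_0)}\quad\text{a.s. whenever }|\lambda|c_0<1;$$

*uniformly $L_r$*, for given $r>1$, if $E\{|\xi|^r|X\}\le1$ a.s. The value 1 is only a normalization.

Let $\bar m_n$ be the estimate (1) with $Y_i$ replaced by $m(X_i)$, so that $m_n-\bar m_n$ is the random error. Fix $p$, $L$ and one of the two classes of observations. We say that $\{\tau_n\}$ is *sufficient* if, for all $c,t>0$,

$$\sup\,P\Big\{\sup_{x:\,g(x)\ge c\tau_n}|m_n(x)-\bar m_n(x)|>t\Big\}\to0.\tag{2}$$

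The outer supremum is over all spaces $\mathcal X$, all $h_n>0$ and all distributions of $(X,Y)$ in the class.

Put $L_\tau=L+\tau$, $\Phi_\infty(y)=\log y$ and $\Phi_r(y)=y^{1/(r-1)}$. For $1<r\le\infty$ and $0<\varepsilon<1$ define

$$D_r(\tau,\varepsilon)=\sup\left\{\frac{L_\tau(u)\,\Phi_r\big(L_\tau(u)/L_\tau(v)\big)}{(1-u/v)^q}\;:\;0\le u<v,\ \ L_\tau(u)>(1+\varepsilon)L_\tau(v)\right\}.$$

This modulus is large when the kernel falls steeply from a level that is not negligible compared with $\tau$. Our criterion is

$$n\tau_n/D_r(\tau_n,\varepsilon)\to\infty\quad\text{for every }\varepsilon\in(0,1).\tag{$3_r$}$$

Taking $u=0$ and $v\to\infty$, and using $\log y\le(r-1)\Phi_r(y)$ for finite $r$, we get

$$D_r(\tau,\varepsilon)\ge\Phi_r(1+1/\tau),\qquad D_\infty\le(r-1)D_r.\tag{4}$$

In particular $(3_r)$ implies $(3_\infty)$.

We first deal with the bias, for a fixed distribution $\mu$ of $X$ and a set $A$ satisfying

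**CONDITION 2.** *There is $c>0$ such that $\inf_Ag\ge c\tau_n$ for all large $n$, and $L(\rho/h_n)/\tau_n\to0$ for every $\rho>0$.*

For example, suppose that $h_n\to0$, that $\inf_A\mu(S(x,\rho))\ge a\rho^s$ for small $\rho$ with $a,s>0$, and that $u^sL(u)\to0$ as $u\to\infty$. Then Condition 2 holds with $\tau_n=h_n^s$. Devroye's assumptions correspond to $s=d$. Here $s$ need not be related to the dimension of $\mathcal X$.

**LEMMA 1.** The bias. *Let $A$ be a compact subset of $\operatorname{supp}(\mu)$, and let $m$ be bounded and continuous on $\operatorname{supp}(\mu)$. Under Condition 2 and $(3_\infty)$,*
$$\sum_nP\{\sup_A|\bar m_n-m|>t\}<\infty\quad\text{for all }t>0.$$

**THEOREM 1.** *For uniformly generalized Gaussian observations, $\{\tau_n\}$ is sufficient if and only if $(3_\infty)$ holds. In that case the left-hand side of (2) is summable in $n$.*

The geometry of $\mathcal X$ enters the sufficiency proofs only through the next lemma. It is a version of Schoenberg's (1938) embedding for $p\le2$, and of the lift of Ivanov, Jung and Naszódi (2026) for $p>2$. We prove it in the form needed here.

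**LEMMA 2.** *There are a real Banach space $\mathcal B$ satisfying*

$$\Big\|\frac{f+f'}2\Big\|^q+\Big\|\frac{f-f'}2\Big\|^q\le\frac{\|f\|^q+\|f'\|^q}2,\tag{5}$$

*a map $\varphi$ from the unit ball of $\mathcal X$ to that of $\mathcal B$, and functionals $a_y\in\mathcal B^*$, $y\in\mathcal X$, such that*
$$a_y(\varphi(z))=\|z-y\|^p,\qquad\|a_y\|\le C_p(1+\|y\|)^p.$$
*The constant $C_p$ depends only on $p$.*

**THEOREM 2.** *For uniformly $L_r$ observations, $1<r<\infty$, $\{\tau_n\}$ is sufficient if and only if $(3_r)$ holds.*

**COROLLARY.** *The sequence $\{\tau_n\}$ is sufficient exactly under the following conditions.*

| Kernel | Generalized Gaussian | Uniformly $L_r$ |
|---|---|---|
| $L^{1/q}$ Lipschitz as a function of $\log u$ | $n\tau_n/\log n\to\infty$ | $n\tau_n^{r/(r-1)}\to\infty$ |
| $(1-u^2)_+^\alpha$, $0<\alpha<q$ | $n\tau_n^{q/\alpha}\to\infty$ | $n\tau_n^{\max(q/\alpha,\,r/(r-1))}\to\infty$ |
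| $L$ discontinuous at some $u>0$ | never | never |

The first row includes $e^{-u^2}$, $e^{-u}$, $(1-u^2)_+^\alpha$ for $\alpha\ge q$, and Devroye's non-integrable example $1/(1+u\log(1+u))$.

Under the hypotheses of Lemma 1, Theorem 1 gives $\sup_A|m_n-m|\to0$ a.s. for generalized Gaussian observations. For uniformly $L_r$ observations, Theorem 2 gives the same limit in probability if $(3_r)$ holds as well. No bound on the entropy of $A$ is assumed.

*Note.* Necessity refers to the worst case in (2). The counterexamples have $m\equiv0$ and $\mathcal X=\ell_p^d$, with $d$ and the distribution depending on $n$. They remain valid if the inner supremum in (2) is replaced by a $\mu$-essential supremum. The same construction shows that over the spaces $\ell_\infty^d$ no sequence is sufficient, whatever the kernel. We do not determine rates of convergence.

## 3. PROOFS

Constants denoted by $C$ may change from line to line. They never depend on $n$, $\mathcal X$ or the particular distribution. Since $\mathcal X$ is separable, all suprema below are measurable on the completed probability space. We write $H$ for Shannon entropy in natural units, and $H_2(\pi)$ for the entropy of an event of probability $\pi$. Recall that
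$$H_2(\pi)\le\pi\log(e/\pi),\qquad H_2(\pi)\le2\sqrt{\pi(1-\pi)}.$$

*Proof of Lemma 2.* Let $\Gamma=\{p/2\}$ if $p\le2$ and $\Gamma=\{1,p-1\}$ if $p>2$. For real $t\ne0$ put
$$G(t)=\big(|t-1|^p-|t|^p-1\big)\Big/\sum_{\gamma\in\Gamma}|t|^\gamma.$$
Let $G_0=G$ if $p<2$ and $G_0=G+p\operatorname{sgn}$ if $p\ge2$. Then $G_0(1/t)=G_0(t)$. Expanding $|t-1|^p$ at zero shows that $G_0(t)$ and $tG_0'(t)$ are $O(|t|^\delta)$ as $t\to0$, for some $\delta>0$.

The functions $s\mapsto G_0(\pm e^s)$ are locally Lipschitz, and by these bounds they and their derivatives are square integrable. Their Fourier transforms are therefore integrable. Applying Fourier inversion to the even and odd parts of $G_0$, we get $G(t)=\int\chi(t)\,\pi(d\chi)$. Here $\pi$ is a finite complex measure on the functions $\chi(t)=|t|^{i\omega}$ and $\chi(t)=\operatorname{sgn}(t)|t|^{i\omega}$, $\omega\in\mathbb R$. With $\chi(0)=0$, homogeneity gives, for all real $s,t$,

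$$|s-t|^p=|s|^p+|t|^p+\sum_{\gamma\in\Gamma}\int|s|^\gamma\chi(s)\,|t|^{p-\gamma}\overline{\chi(t)}\,\pi(d\chi).\tag{6}$$

Let $\mathcal B$ be the $\ell_q$-sum of two copies of $\mathbb R$ and of the complex spaces $L_{p/\gamma}(\nu\otimes|\pi|)$, $\gamma\in\Gamma$, regarded as real spaces. Each exponent $p/\gamma$ equals $q$ or $q/(q-1)$. By the inequalities of Clarkson (1936), each summand satisfies (5), and hence so does $\mathcal B$. Put
$$\varphi(z)=C^{-1}\big(1,\ \|z\|^p,\ (|z|^\gamma\chi(z))_{\gamma\in\Gamma}\big),$$
with $C$ large enough that $\|\varphi(z)\|\le1$ for $\|z\|\le1$. Integrating (6) with respect to $\nu$ expresses $\|z-y\|^p$ as a linear functional of $\varphi(z)$, of which we take the real part. By Hölder's inequality its norm is at most $C(1+\|y\|^p+\sum_\gamma\|y\|^{p-\gamma})$. Q.E.D.

**LEMMA 3.** *Let $F$ take finitely many values in the unit ball of a space satisfying (5). There are $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\dots\subset\sigma(F)$ with $\sum_j2^{-j}H(\mathcal F_j)\le2^q$ such that*

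$$P\{a(F-E\{F|\mathcal F_j\})\ge\theta\mid\mathcal F_j\}\le e\cdot\exp(-2^j\theta^q)\tag{7}$$

*for all $j\ge0$, $\theta>0$ and functionals $a$ with $\|a\|\le1$.*

*Proof.* Let $F'$ be any finitely valued random vector. Apply (5) to $F'$ and $EF'$, take expectations and use Jensen's inequality. This gives

$$E\|F'\|^q-\|EF'\|^q\ge2^{1-q}E\|F'-EF'\|^q.\tag{8}$$

For a $\sigma$-field $\mathcal F$ let $V(\mathcal F)=E\|E\{F|\mathcal F\}\|^q\in[0,1]$.

To construct $\mathcal F_j$, start from $\mathcal F_{j-1}$, with $\mathcal F_{-1}$ trivial. If (7) fails on an atom $B$, split $B$ by the offending event. Its conditional probability $\pi$ lies in $(0,1)$ and satisfies $\log(e/\pi)<2^j\theta^q$. The split therefore raises the entropy by at most $P(B)\pi2^j\theta^q$. On the offending event the conditional mean moves by at least $\theta$. So by (8), the split raises $V$ by at least $2^{1-q}P(B)\pi\theta^q$.

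Since $F$ has finitely many values, (7) holds after finitely many splits, and this defines $\mathcal F_j$. Thus
$$2^{-j}\big(H(\mathcal F_j)-H(\mathcal F_{j-1})\big)\le2^{q-1}\big(V(\mathcal F_j)-V(\mathcal F_{j-1})\big).$$
The left-hand sides add up to $\frac12\sum_j2^{-j}H(\mathcal F_j)$, and the right-hand sides to at most $2^{q-1}$. Q.E.D.

**LEMMA 4.** *Let $T$ be a finite set, let $f$ map $T$ into the unit ball of a space satisfying (5), and let $a_1,\dots,a_n$ be functionals of norm at most 1. Let $0<\varepsilon<1$ and $D,\beta>0$. Suppose that the functions $w_i:T\to[0,\beta]$ satisfy*

$$w_i(x)\log\frac{w_i(x)}{w_i(x')}\le D\,|a_i(f(x)-f(x'))|^q\quad\text{whenever }w_i(x)>(1+\varepsilon)w_i(x').\tag{9}$$

*Let $\zeta_1,\dots,\zeta_n$ be independent and integrable, with $\log Ee^{\zeta_i}\le\psi$, and put*
$$Z=\max_{x\in T}\sum_i(\zeta_i-\psi-23\sqrt\varepsilon)\,w_i(x).$$
*Then $\beta\log Ee^{Z/\beta}\le C(D+\beta)$, where $C$ depends only on $q$ and $\varepsilon$.*

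*Proof.* By (9), each $w_i$ is positive everywhere or zero everywhere, and we discard those that vanish. By the Gibbs variational formula it is enough to show that
$$E_QZ\le\beta\Delta+C(D+\beta)$$
for every law $Q$ of $\zeta$ having a bounded density with respect to the original law. Here $\Delta$ is the relative entropy of $Q$. All expectations and entropies below refer to $Q$.

Let $x^*$ be a maximizer in the definition of $Z$, and put $W_i=w_i(x^*)$. Apply Lemma 3 to $F=f(x^*)$. Choose $N_0\ge4$ with $8e(1+\varepsilon)^{4-N_0}\le\varepsilon$, and set $M=\beta+2^{q+1}N_0D$. For $0<t\le\beta$ define $j=j(t)\ge0$ by $M2^{-j-1}<t\le M2^{-j}$, and put
$$I_t=\{i:W_i\ge t\},\qquad\pi_i(t)=Q\{W_i\ge t\mid\mathcal F_j\}.$$

Under the original law, $\sum_IQ\{I_t=I\}\exp\sum_{i\in I}(\zeta_i-\psi)$ has expectation at most 1. Its logarithm therefore has $Q$-expectation at most $\Delta$. Keeping only the term $I=I_t$, we find
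$$E\sum_{i\in I_t}(\zeta_i-\psi)\le\Delta+H(I_t)\le\Delta+H(\mathcal F_j)+\sum_iEH_2(\pi_i(t)).$$
Integration over $t$ and Lemma 3 give
$$E\sum_i(\zeta_i-\psi)W_i\le\beta\Delta+2^{q-1}M+\sum_i\int_0^\beta EH_2(\pi_i(t))\,dt.$$
Dropping the index $i$, it remains to prove that

$$\int_0^\beta EH_2(\pi(t))\,dt\le23\sqrt\varepsilon\,EW.\tag{10}$$

Fix $t$, an atom of $\mathcal F_j$, and numbers $y>(1+\varepsilon)y'>0$. Take two independent copies of $x^*$ conditioned on the atom. If the first has weight at least $y$ and the second has weight at most $y'$, then by (9) their values of $a(f(\cdot))$ differ by at least $\theta=(y\log(y/y')/D)^{1/q}$. One of these values then lies at least $\theta/2$ from the conditional mean. Since $2^j>M/(2t)$, inequality (7) gives

$$Q\{W\ge y\mid\mathcal F_j\}\,Q\{W\le y'\mid\mathcal F_j\}\le4e\,(y'/y)^{N_0y/t}.\tag{11}$$

Let $b_j$ be a conditional median of $W$ given $\mathcal F_j$, and put $b^*=\sup_jb_j$. If $b^*>y$, then $Q\{W>y|\mathcal F_j\}\ge1/2$ for some $j$. Doob's maximal inequality gives $Q\{b^*>y\}\le2Q\{W>y\}$, and so $Eb^*\le2EW$. There are now two cases.

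If $t>(1+\varepsilon)b_j$, use (11) with $y=t$ and $y'=b_j$. Then $\pi(t)\le\varepsilon(b_j/t)^4$, and
$$H_2(\pi(t))\le2\sqrt\varepsilon\,\min\{1,(b^*/t)^2\}.$$

If $t\le(1+\varepsilon)b_j$, use (11) with $y=t/(1+\varepsilon)$ and $y'=t/(1+\varepsilon)^3$. Then $Q\{W\le y'|\mathcal F_j\}\le\varepsilon$. Since $H_2(\pi)\le\sqrt\varepsilon+(1-\pi)/\sqrt\varepsilon$,
$$H_2(\pi(t))\le2\sqrt\varepsilon\,1\{t\le2b^*\}+\varepsilon^{-1/2}\,Q\{W<t<(1+\varepsilon)^3W\mid\mathcal F_j\}.$$

Add the two bounds, take expectations and integrate over $t$. The result is at most $8\sqrt\varepsilon\,Eb^*+7\sqrt\varepsilon\,EW$, which proves (10). Q.E.D.

Call a nonincreasing function $U\ge0$ on $[0,\infty)$ *$(D,\varepsilon)$-regular* if
$$U(u)\log\big(U(u)/U(v)\big)\le D(1-u/v)^q\quad\text{whenever }U(u)>(1+\varepsilon)U(v).$$
Thus $L_\tau$ is $(D_\infty(\tau,\varepsilon),\varepsilon)$-regular. Define $\varepsilon_0$ by $23\sqrt{\varepsilon_0}=1/8$.

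**LEMMA 5.** *Let $w_i(x)=U_i(\|x-x_i\|)$, $1\le i\le n$, where $x_i\in\mathcal X$ and the $U_i$ are $(D,\varepsilon)$-regular and bounded by $\beta$. Assume one of the following.*

*(a) $T=\mathcal X$, $N=n^3$, and each $U_i$ is either identically zero or everywhere at least $\beta/n^2$.*

*(b) $T=S(y,\rho)$, $N=1$, and each $U_i$ is constant on $[0,\rho/2]$.*

*There is $C=C(p,\varepsilon)$ such that, for $\zeta_i$ as in Lemma 4 and all $b\ge CD$,*

$$P\Big\{\sup_T\sum_i(\zeta_i-\psi-23\sqrt\varepsilon)w_i>b\Big\}\le CNe^{-b/(16\beta)}.\tag{12}$$

*If instead the pairs $(x_i,U_i)$ are random and independent, with $T,D,\beta$ fixed and $\varepsilon=\varepsilon_0$, then $s=\sum_iw_i$ satisfies, for $b\ge CD$,*

$$P\{\sup_T(s-3Es)>b\}+P\{\sup_T(Es-3s)>b\}\le CNe^{-b/(16\beta)}.\tag{13}$$

*Proof.* Let $Z$ be the supremum in (12). We first show that

$$Ee^{Z/\beta}\le CNe^{CD/\beta}.\tag{14}$$

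The weight vectors form a separable subset of $\mathbb R^n$. By monotone convergence we may therefore replace $T$ by a finite subset.

We split this subset into at most $CN$ cells. Each cell will lie in a ball $S(y,\rho)$ and have the following property: for $x,x'$ in the cell,

$$w_i(x)>(1+\varepsilon)w_i(x')\quad\text{implies}\quad\|x'-x_i\|\ge\rho/2.\tag{15}$$

In case (b) one cell will do.

In case (a) let $\rho(x)=\min_i\|x-x_i\|$. Classify $x$ by its first nearest point $y$ among the $x_i$, and by the integers $\lfloor\log_{1+\varepsilon}U_i(\rho(x))\rfloor$ for the nonzero $U_i$. Each integer is monotone in $\rho(x)$ and has at most $C\log(2n)$ values, so there are at most $Cn^3$ cells. Let $\rho$ be the maximum of $\rho(x)$ over a cell. If $w_i(x)>(1+\varepsilon)w_i(x')$ within that cell, then
$$w_i(x')<U_i(\rho(x))/(1+\varepsilon)\le U_i(\rho).$$
Hence $\|x'-x_i\|>\rho$, and (15) holds.

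A cell with $\rho=0$ is a single point, and (9) is vacuous there. On any other cell put $f(x)=\varphi((x-y)/\rho)$. By Lemma 2 there are functionals $a_i$ of norm at most 1 with
$$a_i(f(x))=\frac{\|x-x_i\|^p}{C_p(\rho+\|x_i-y\|)^p}.$$
For a pair as in (15) write $u=\|x-x_i\|<v=\|x'-x_i\|$. Then $\rho+\|x_i-y\|\le2\rho+v\le5v$, so
$$a_i(f(x')-f(x))\ge(1-u/v)/(5^pC_p).$$
Thus (9) holds on the cell with $CD$ in place of $D$. Summing the bounds of Lemma 4 over the cells gives (14), and Markov's inequality gives (12).

For (13), let $s'=\sum_iw_i'$ be an independent copy of $s$, and let $\eta_i$ be independent random signs. The process $s-3s'$ has the same law as
$$\sum_i(2\eta_i-1)w_i+\sum_i(-2\eta_i-1)w_i'.$$
The supremum of each sum has the form $4Z$, with $\zeta_i=\pm\eta_i/2$ and $\psi=1/8$. Jensen's inequality, the Cauchy-Schwarz inequality and (14) now give
$$E\exp\{\sup_T(s-3Es)/(8\beta)\}\le CNe^{CD/\beta}.$$
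Exchanging $s$ and $s'$ gives the same bound for $Es-3s$. Markov's inequality completes the proof. Q.E.D.

From now on we rescale so that $h_n=1$, except in the bias estimate. We write $\tau=\tau_n$, $k=n\tau$ and $\xi_i=Y_i-m(X_i)$, and take $n$ large enough that $\tau\ge1/n$. Two observations will be used.

First, $(3_r)$ is preserved when $\tau_n$ is multiplied by a constant $c\le1$. Indeed, a pair $u<v$ admitted in $D_r(c\tau,\varepsilon)$ is admitted in $D_r(\tau,c\varepsilon)$, and
$$L_{c\tau}(u)/L_{c\tau}(v)\le c^{-1}L_\tau(u)/L_\tau(v).$$
Hence $D_r(c\tau,\varepsilon)\le CD_r(\tau,c\varepsilon)$. In proving convergence we may thus replace $\{g\ge c\tau\}$ by $\{g\ge6\tau\}$.

Second, $\log n=\log k+\log(1/\tau)$, so $(3_\infty)$ and (4) imply $k/\log n\to\infty$.

*Proof of Lemma 1.* Apply (13) in case (a), with $x_i=X_i$, $U_i=L_\tau$, $\beta=2$ and $b=k$. Here $s=g_n+k$ and $Es=ng+k$. For large $n$ we obtain

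$$P\Big\{\inf_{g\ge6\tau}g_n<k\Big\}\le Cn^3e^{-k/32}.\tag{16}$$

This bound is summable and uses only $(3_\infty)$.

Return to the original scale. Outside the event in (16), for $x\in A$ and $\rho>0$,
$$|\bar m_n(x)-m(x)|\le\sup_{y\in S(x,\rho)\cap\operatorname{supp}(\mu)}|m(y)-m(x)|+2\sup|m|\;L(\rho/h_n)/\tau_n.$$
By compactness, the first term is uniformly small on $A$ when $\rho$ is small. The second tends to zero by Condition 2. Q.E.D.

*Proof of sufficiency in Theorem 1.* Condition on $X_1,\dots,X_n$. Fix $0<\lambda\le1$ with $\lambda c_0\le1/2$. Apply (12) in case (a) with
$$\zeta_i=\pm\lambda\xi_i,\quad\psi=\sigma^2\lambda^2,\quad23\sqrt\varepsilon=\lambda^2,\quad\beta=2,\quad b=\lambda^2k.$$
Do this once for $U_i=L_\tau$ and once for $U_i\equiv\tau$. By $(3_\infty)$, the requirement $b\ge CD$ holds for large $n$. Subtraction gives

$$\Big|\sum_i\xi_iL(\|x-X_i\|)\Big|\le(2\sigma^2+4)\,\lambda\,(g_n(x)+k)\quad\text{for all }x,\tag{17}$$

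except with probability at most $Cn^3\exp(-\lambda^2k/32)$. This is summable. Since $\lambda$ can be taken arbitrarily small, (16) and (17) prove the assertion. Q.E.D.

*Proof of sufficiency in Theorem 2.* By (4), $(3_\infty)$ holds and $k^r/n\to\infty$. In particular (16) is available. Condition on $X_1,\dots,X_n$, and put $z_i=|\xi_i|$. Fix $0<\gamma<1$, and choose $z_0\ge1$ with $2z_0^{1-r}\le\gamma$.

The variables $\xi_i1\{z_i\le z_0\}$ have means of absolute value at most $\gamma$. After centring they are bounded, so (17) applies to them. It is therefore enough to show that, with probability tending to one uniformly in the design and the distribution,

$$\sum_{i:\,z_i>z_0}z_iL_\tau(\|x-X_i\|)\le10\gamma\,(g_n(x)+k)\quad\text{for all }x.\tag{18}$$

We shall majorize the summands by regular functions with small expectations. Let $D=D_r(\tau,1/2)$ and $M=2^qD\gamma^{-1/(r-1)}$, so that $M=o(k)$. For $y>0$ and $u\ge0$ define
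$$B_{y,u}(v)=y\,\big(1+M(1-u/v)_+^q/y\big)^{1-r},$$
with the value $y$ for $v\le u$. These functions have two properties.

*Regularity.* Every bounded supremum $U$ of such functions is $(CM,\varepsilon_0)$-regular. To see this, let $v<v'$. The derivative of $\log(1+t^q)$ is at most $q$, and
$$(1-u/v')_+-(1-u/v)_+\le1-v/v'.$$
Each $B=B_{y,u}$ therefore satisfies
$$B(v)\log^q\big(B(v)/B(v')\big)\le(qr)^qM(1-v/v')^q.$$
Let $B(v)$ approach $U(v)$ and use $B(v')\le U(v')$. The inequality passes to $U$, and regularity follows.

*Domination.* If $z\ge z_0$ and $y\le zL_\tau(u)$, then

$$B_{y,u'}(v)\le\gamma z^rL_\tau(v)\quad\text{whenever }(1-u'/v)_+\ge\tfrac12(1-u/v)_+.\tag{19}$$

If $L_\tau(u)\le2L_\tau(v)$, this follows from $y\le2zL_\tau(v)$. Otherwise $u<v$, and the definition of $D$ gives
$$L_\tau(u)^r\le L_\tau(v)\big(D(1-u/v)^q\big)^{r-1}.$$
Combine this with $B_{y,u'}(v)\le y^r\big(2^{-q}M(1-u/v)^q\big)^{1-r}$ to get (19).

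Put $\beta=k/\log^2n$. We treat the summands of (18) in two groups.

*Summands not exceeding $\beta$.* For $z>z_0$ let
$$U^z=\sup_{u\ge0}B_{\min(zL_\tau(u),\beta),\,u},$$
and let $U^z=0$ otherwise. For $z>z_0$, (19) gives
$$\min(zL_\tau,\beta)\le U^z\le\min(\gamma z^rL_\tau,\beta).$$
So $U_i=U^{z_i}$ satisfies (a) of Lemma 5, and $Es\le\gamma(g_n+k)$. By (13), this group contributes at most $3\gamma(g_n+k)+\gamma k$ for all $x$. The exceptional probability is at most $Cn^3\exp(-\gamma\log^2n/16)$, which tends to zero.

*Summands exceeding $\beta$.* These have $z_i>\beta/2$. For those $n$ with $\tau\ge1/\log^2n$, the probability that any exist is at most $n(2\log^4n/n)^r$, which tends to zero. So assume $\tau<1/\log^2n$. For large $n$,
$$\rho=\sup\{u:L_\tau(u)>1/\log^2n\}$$
is then positive and finite. We may also restrict attention to the event $\max_iz_i\le\gamma k$, whose complement has probability at most $n/(\gamma k)^r$. On that event every summand in the group has $\|x-X_i\|\le\rho$.

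For $z>\beta/2$ let
$$V^z=\sup_{u\le\rho}B_{zL_\tau(u),\,\max(u,\rho/2)}.$$
This function is bounded by $2z$, is constant on $[0,\rho/2]$, and majorizes $zL_\tau$ on $[0,\rho]$. Moreover $V^z\le\gamma z^rL_\tau$ for large $n$. On $[\rho,\infty)$ this follows from (19). On $[0,\rho)$ it follows from $\beta^{r-1}/\log^2n\to\infty$.

For an index $l$ and a number $t$ of the form $2^j$, $j\in\mathbb Z$, let $\mathcal E_{l,t}$ be the event that
$$\sum_{i\ne l}1\{\beta/2<z_i\le t\}\,V^{z_i}(\|x-X_i\|)>3\gamma(g_n(x)+k)+\gamma k$$
for some $x\in S(X_l,\rho)$. By (13) in case (b), its probability is at most $C\exp(-\gamma k/(32t))$. It is independent of $z_l$. Consequently
$$P\bigcup_{l,t}\big(\mathcal E_{l,t}\cap\{z_l>t/2\}\big)\le Cn\sum_tt^{-r}e^{-\gamma k/(32t)}\le Cn/(\gamma k)^r\to0.$$

Suppose that this union does not occur, and that the group is nonempty at $x$. Choose $l$ to maximize $z_l$ subject to $\|x-X_l\|\le\rho$, and choose $t$ with $t/2<z_l\le t$. Summand $l$ is at most $2\gamma k$. Since $\mathcal E_{l,t}$ does not occur, the other summands in the group total at most $3\gamma(g_n(x)+k)+\gamma k$.

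Adding the two groups proves (18). Q.E.D.

*Proof of necessity in Theorems 1 and 2.* Take $r=\infty$ for Theorem 1. Suppose that $(3_r)$ fails. Then there are $\varepsilon\in(0,1)$ and $C_0<\infty$ such that, for infinitely many $n$, some pair $u<v$ satisfies

$$R:=\frac{L_\tau(u)}{L_\tau(v)}>1+\varepsilon,\qquad k\le C_0\frac{L_\tau(u)\Phi_r(R)}{\theta^q},\qquad\text{where }\theta=1-\frac uv.\tag{20}$$

Consider only such $n$. Note that $L(u)-L(v)\ge\varepsilon L_\tau(u)/2$. Put $J=\lceil R\rceil\ge2$ and $\pi=\tau/L_\tau(v)\le1$. Then

$$\frac k4\le\frac k{2L_\tau(u)}\le\frac{n\pi}J\le\frac k{L_\tau(u)}.\tag{21}$$

Define
$$\ell=\min\Big\{\max\big(1,\lfloor(2q\theta)^{-q}\rfloor\big),\ \Big\lfloor\frac{n\pi}{400J}\Big\rfloor\Big\},\qquad\kappa=\frac{n\pi}{\ell J}.$$
For large $n$ we have $\ell\ge1$, and (20) and (21) give

$$400\le\kappa\le C_1\Phi_r(R).\tag{22}$$

We construct $\ell J$ *sites* and, for each set $I$ of $\ell$ sites, a point $x_I$. This point is to be at distance $u$ from the sites in $I$ and at distance $v$ from the others.

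In $\ell_q^{\ell J}$ take the unit vectors $e_i$ as sites, and let $x_I=s\sum_{i\in I}e_i$ with $0\le s\le\ell^{-1/q}$. The $q$-th powers of the two distances are
$$(1-s)^q+(\ell-1)s^q\qquad\text{and}\qquad1+\ell s^q.$$
The ratio of the distances is 1 at $s=0$. At $s=\ell^{-1/q}$ it is at most $1-\ell^{-1/q}/(2q)$, and it is zero if $\ell=1$. By the choice of $\ell$, some $s$ gives the ratio $u/v$, and a dilation gives the required distances. This settles $p\ge2$. For $p<2$, Euclidean space embeds isometrically in $L_p$ by means of independent normal variables, and every finite subset of $L_p$ embeds isometrically in some $\ell_p^d$ (Ball, 1990).

Let $X$ be uniform on the sites with probability $\pi$. With the remaining probability let it equal a point so distant that its kernel weight at every $x_I$ is at most $\tau$. By (21),
$$g(x_I)\ge\pi L(u)/J\ge\varepsilon\tau/4.$$
At the distant point put $Y=0$. At the sites, let $Y$ be normal with mean 0 and variance $\sigma^2$ if $r=\infty$. If $r<\infty$, let $Y=\pm\kappa$ with probability $\kappa^{-r}/2$ each, and $Y=0$ otherwise. The observations belong to the required class, and $m\equiv0$.

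Call a site *typical* if it receives between $\kappa/2$ and $3\kappa/2$ observations. By Chebyshev's inequality this has probability at least $0.99$. Given the design, the sums of the responses at different sites are independent and symmetric. There are constants $c_1,c_2>0$ such that, at a typical site,

$$P\{\text{sum}\ge c_1\kappa\mid X_1,\dots,X_n\}\ge c_2/J.\tag{23}$$

For $r=\infty$, the left-hand side is at least a constant times $\exp(-2c_1^2\kappa/\sigma^2)$. Take $c_1$ small and use (22). For $r<\infty$, take $c_1=1$. The probability that exactly one response is nonzero, and that it is positive, is at least a constant times $\kappa^{1-r}$. Again use (22).

Divide the sites into $\ell$ blocks of size $J$. Call a block *good* if it has a typical site with sum at least $c_1\kappa$ and a typical site with sum at most 0. By Markov's inequality, at least three quarters of the sites in a block are typical with probability at least $0.96$. In that case set one typical site aside; its sum is nonpositive with probability at least $1/2$. At least $J/4$ typical sites remain. By (23), a block is therefore good with probability at least $2c_3$, for a constant $c_3>0$. It follows that at least $c_3\ell$ blocks are good with probability at least $c_3$. Also, the sites receive at most $2n\pi$ observations in total with probability tending to one.

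When both events occur, form $I$ and $I'$ by choosing one site from each block. In a good block, put the site with the large sum in $I$ and the site with the nonpositive sum in $I'$. In any other block, put a least occupied site in both. By (21), the denominators in (1) at $x_I$ and $x_{I'}$ are at most
$$L(u)\big(\tfrac32\kappa\ell+2n\pi/J\big)+2n\pi L(v)+k\le7k.$$
The numerators differ by at least
$$\big(L(u)-L(v)\big)\,c_1\kappa\,c_3\ell\ge\varepsilon c_1c_3k/4.$$
Hence $\max_I|m_n(x_I)|\ge\varepsilon c_1c_3/56$ with probability at least $c_3-o(1)$, and (2) fails.

It remains to justify the Note. Spreading total mass $n^{-2}$ over the points $x_I$, with $Y=0$ there, makes each of them an atom. It changes the law of the sample by at most $1/n$ in total variation. So the essential supremum fails to converge as well.

For $p=\infty$, keep the sites $e_i$ and give $x_I$ the coordinates $s$ on $I$ and $-s$ elsewhere, with $0<s\le1/2$. The distances are $1-s$ and $1+s$, whatever the value of $\ell$. Condition 1 provides fixed $0<u<v\le3u$ with $L(u)>L(v)$. Take $\varepsilon=(L(u)-L(v))/3$ and $\ell=\lfloor n\pi/(400J)\rfloor$. Then (22) holds for every sequence $\{\tau_n\}$, and the argument applies unchanged. Q.E.D.

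*Proof of the Corollary.* Constants here may depend on $\varepsilon$ and $L$. For a pair admitted in $D_r(\tau,\varepsilon)$, the value $a=L(u)$ satisfies $a>\varepsilon\tau$ and $a>(1+\varepsilon)L(v)$. Also $L_\tau(u)/L_\tau(v)\le1+a/\tau$.

In the first row, these facts give $a^{1/q}\le C\min\{1,\log(v/u)\}\le C(1-u/v)$. Together with (4), this shows that $D_r(\tau,\varepsilon)$ is of the exact order $\Phi_r(1+1/\tau)$. Since $n\tau_n\to\infty$, the stated conditions are equivalent to $(3_r)$.

In the second row, $L(u)^{1/\alpha}-L(v)^{1/\alpha}\le2(1-u/v)$, so $a^{1/\alpha}\le C(1-u/v)$. Conversely, $1-u/v\le a^{1/\alpha}$ when $v=1$. Hence $D_r(\tau,\varepsilon)$ is of the exact order
$$\sup_{\varepsilon\tau<a\le1}a^{1-q/\alpha}\,\Phi_r(1+a/\tau).$$
This is of order $\tau^{1-q/\alpha}$ for $r=\infty$, and of order $\tau^{1-\max(q/\alpha,\,r/(r-1))}$ for finite $r$.

Finally, suppose that $L$ has a jump of size $\delta$ at a positive argument. Letting $u$ and $v$ approach it from either side gives $D_r(\tau,\varepsilon)=\infty$ for all $\varepsilon<\delta/2$. Q.E.D.

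## RÉSUMÉ

On considère l'estimateur de Nadaraya-Watson associé à un noyau radial borné, décroissant vers zéro, pour une norme $\ell_p$ ou $L_p$, $1\le p<\infty$. Lorsque $n\tau_n\to\infty$, on caractérise la convergence en probabilité de son erreur aléatoire vers zéro, uniformément sur les points où le poids moyen du noyau est au moins de l'ordre de $\tau_n$, et uniformément par rapport à la dimension et à la loi des observations. Le critère fait intervenir un module explicite du noyau. Il couvre les erreurs gaussiennes généralisées et celles dont un moment conditionnel d'ordre $r>1$ est borné.

## REFERENCES

Ball, K. (1990). Isometric embedding in $\ell_p$-spaces. *European J. Combin.*, 11, 305-311.

Clarkson, J.A. (1936). Uniformly convex spaces. *Trans. Amer. Math. Soc.*, 40, 396-414.

Devroye, L.P. (1978). The uniform convergence of the Nadaraya-Watson regression function estimate. *Canad. J. Statist.*, 6, 179-191.

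Einmahl, U., and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33, 1380-1403.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 737-755.

Ferraty, F., Laksaci, A., Tadj, A., and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference*, 140, 335-352.

Ivanov, G., Jung, A., and Naszódi, M. (2026). The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751.

Nadaraya, E.A. (1964). On estimating regression. *Theor. Probability Appl.*, 9, 141-142.

Nadaraya, E.A. (1970). Remarks on non-parametric estimates for density functions and regression curves. *Theor. Probability Appl.*, 15, 134-137.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

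Russo, D., and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.*, 51, 1232-1240.

Schoenberg, I.J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 522-536.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Watson, G.S. (1964). Smooth regression analysis. *Sankhyā Ser. A*, 26, 359-372.
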